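# The Exact Cost of Differentially Private Linear Regression with a Public Second Moment

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $\rho$-zCDP linear regression in dimension $d$ from $n_A$ private and $n_B$ public records. Cao and Zhang used the public second moment to approximate the least squares estimator with an error that grows with $d^{3/2}$, the condition number and the norm of the coefficient. In the same model we obtain an error that is linear in $d$ and free of the other two factors, and we show that its logarithmic factor is necessary. We then go from rates to constants. For Gaussian data with $n_B\gg d+\log n_A$, the minimax prediction risk is $(1+o(1))\,\sigma^2d/(n_B+Jn_A)$, uniformly in $\rho$, where $J\in(0,1)$ is given by a scalar equation. In high dimension this is Huber's equation from robust statistics. The estimator runs in polynomial time and needs no knowledge of the covariance, the noise level or the size of the coefficient.

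## 1 Introduction

Differential privacy (DP) [1] limits what an estimator can reveal about one record. The protection costs accuracy, and a basic task of private statistics is to determine that cost.

A small public sample can supply the location and scale information that is expensive to learn privately [2, 3]. For sub-Gaussian linear regression, Cao and Zhang [4] whiten the private covariates by the public second moment and perturb the sufficient statistics. Put $\Gamma=1+\log(2n_A/\eta)$, where $\eta$ is the failure probability. Their main theorem assumes $\sqrt\rho\,n_A\gtrsim d^{3/2}\Gamma$ and bounds the Euclidean distance to the ordinary least squares (OLS) estimator by a quantity of order
$$
\frac{d^{3/2}\,\Gamma}{\sqrt\rho\,n_A}\,\|\beta^\star\|_2\,\kappa(\Sigma),\tag{1}
$$
where $\kappa(\Sigma)$ is the condition number of the design. The extension to ridge regression [5] keeps the factor $d^{3/2}$.

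Two families of methods reach a linear dependence on $d$ without public data. Gradient methods [6, 7, 8] do so for well-conditioned designs. In particular, Bombari et al. [8] identify the minimax rate $d/n+d^2/(\rho n^2)$ in the proportional regime. Stable and robust estimators [9, 10] remove the condition number, at the price of logarithmic factors and further sample size conditions. Lower bounds are known up to constants, both without public data [8, 11, 12] and with it [13]. Exact risks have been computed for particular mechanisms [8, 14], and the non-private constant can be attained when the cost of privacy is of lower order [15]. To our knowledge, the optimal constant was unknown whenever privacy affects the leading term.

We determine this constant, and we also find the optimal form of (1). The contributions are as follows.

- **Optimal approximation of OLS.** In the model of [4], with no stability condition, we reach prediction-norm distance $O\big(\sigma\sqrt{d\,\Gamma(d+\Gamma)}/(\sqrt\rho\,n_A)\big)$ from OLS for fixed $\eta$ (Theorem 1). A lower bound matches this, logarithms included (Theorem 4).
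- **An estimator with the exact constant.** One calibrated clipped-score step gives risk $(1+o(1))\sigma^2d/(n_B+Jn_A)$ (Theorem 2). For Gaussian noise, this covers elliptical designs in every dimension and designs with independent factors as $d\to\infty$.
- **A matching information inequality.** No $\rho$-zCDP estimator has a smaller leading constant, even if it knows the design distribution and the noise level (Theorem 3).

Section 2 gives the model and defines $J$. Section 3 presents the algorithms and guarantees, and Section 4 discusses their limits. The appendices contain the proofs.

## 2 Problem Setup and Motivation

### 2.1 Privacy background

**Definition 1 (zCDP [16]).** An estimator $\mathcal M$ is $\rho$-zCDP if the Rényi divergences satisfy $D_\alpha(\mathcal M(D)\|\mathcal M(D'))\le\rho\alpha$ for all $\alpha>1$, whenever $D'$ is obtained from $D$ by replacing one private record.

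**Lemma 1 ([16]).** Adding $\mathcal N(0,\frac{\Delta^2}{2\rho}I)$ to a statistic of $\ell_2$-sensitivity $\Delta$ is $\rho$-zCDP. Budgets add under adaptive composition, and post-processing preserves the guarantee.

### 2.2 Private linear regression and the effective sample size

All $n_A+n_B$ records are independent copies of $(x,y)$, where
$$
y=x^\top\beta^\star+\sigma\xi,\qquad \mathbb E[\xi\mid x]=0,\qquad \mathbb E\xi^2=1,\qquad \Sigma=\mathbb E xx^\top\succ0,\qquad\sigma>0 .
$$
Let $z=\Sigma^{-1/2}x$. We assume that $\xi$ and all $z^\top e$ with $\|e\|=1$ have sub-Gaussian norm at most $K$. *Gaussian noise* means that $\xi\sim\mathcal N(0,1)$ is independent of $x$. The *Gaussian model* also has $x\sim\mathcal N(0,\Sigma)$.

Unmarked norms are Euclidean or operator norms, and $\|u\|_\Sigma=\|\Sigma^{1/2}u\|$. All constants depend only on $K$. We fix a large $C_0$ and then a small $c_0$, while $C$ and $c$ may change between lines. For $\eta\in(0,1)$ put
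$$
\ell=\log\frac2\eta,\qquad \delta=\sqrt{\frac{d+\log(n_B/\eta)}{n_B}} .
$$
A discrete design can be singular with positive probability, so we use the trimmed risk
$$
\mathcal R_\eta(\hat\beta)=\inf_{\mathbb P(\mathcal E)\ge1-\eta}\ \mathbb E\big[\sigma^{-2}\|\hat\beta-\beta^\star\|_\Sigma^2\,;\,\mathcal E\big].
$$
The case $\eta=0$ is the ordinary mean squared error divided by $\sigma^2$.

For the rest of this subsection the noise is Gaussian, so the whitened score of a record is $z\xi$. Let $Q=\|z\|/\sqrt d$ and $R=Q|\xi|$. Then $\mathbb ER^2=1$, and every fixed moment of $Q$ and $R$ is bounded by a constant. For $a>0$ define
$$
p(a)=\mathbb E[R\min(R,a)],\qquad v(a)=\mathbb E\min(R,a)^2,\qquad m(a)=\mathbb E(R-a)_+ .
$$

**Definition 2 (Effective sample size).** Let $\tau=\rho n_A/(2d)$, and let $a_*>0$ be the unique solution of $a=\tau\,m(a)$. Set
$$
J=p(a_*),\qquad N=n_B+Jn_A .
$$

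The solution exists and is unique because $m$ is continuous and nonincreasing, with $m(0)>0$.

**Lemma 2 (Variational formula).** For any law of $R\ge0$ with $\mathbb ER^2=1$,
$$
J=v(a_*)+\frac{a_*^2}{\tau}=\max_{a>0}\frac{p(a)^2}{v(a)+a^2/\tau}\le\min(1,\tau).\tag{2}
$$
In our model, also $p(a)\ge c\min(1,a)$, $v(a)\ge c\min(1,a)^2$ and $J\ge c\min(1,\tau)$.

Clipping to a ball is exactly optimal when the length of $z$ says little about its direction. We measure this by
$$
\omega=\sup_f\big\|\mathbb E\big[f(Q)\,(Q^{-2}zz^\top-I)\,;\,Q>0\big]\big\|,
$$
where $f$ ranges over locally Lipschitz functions on $[0,\infty)$ with $|f(0)|\le1$ and $|f'(t)|\le1+t$.

**Lemma 3 (Examples).** If $z$ is spherically symmetric, then $\omega=0$. If $z$ has independent coordinates, then $\omega\le C/\sqrt d$, and $J/J_\infty\to1$ uniformly in $\tau$ as $d\to\infty$. Here, with $\phi,\Phi$ the standard normal density and distribution function,
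$$
J_\infty=2\Phi(a)-1,\qquad\text{where}\qquad \frac{2\phi(a)}{a}-2\Phi(-a)=\frac1\tau .\tag{3}
$$

### 2.3 Public second-moment transformation and regression

Let $\hat\Sigma_B$ be the public second moment of $x$. Let $\hat\beta_B$ be the public OLS estimator and $\hat\sigma^2$ its mean squared residual. All three are functions of the public second moment of $(x,y)$. We whiten the covariates as in [4], and replace each response by its scaled residual:
$$
\tilde x=\hat\Sigma_B^{-1/2}x,\qquad \tilde y=\frac{y-x^\top\hat\beta_B}{\hat\sigma},\qquad \beta(\theta)=\hat\beta_B+\hat\sigma\hat\Sigma_B^{-1/2}\theta .
$$
Define $\theta^\star$ by $\beta(\theta^\star)=\beta^\star$, and put $\nu=\sigma/\hat\sigma$ and $\tilde\Sigma=\hat\Sigma_B^{-1/2}\Sigma\hat\Sigma_B^{-1/2}$. Then
$$
\tilde y=\tilde x^\top\theta^\star+\nu\xi,\qquad \|\beta(\theta)-\beta(\theta')\|_\Sigma=\hat\sigma\|\theta-\theta'\|_{\tilde\Sigma}.\tag{4}
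$$
Taking residuals removes $\|\beta^\star\|$ from the problem. Whitening lets a gradient iteration converge quickly, so no private matrix has to be released. If $\hat\Sigma_B$ is singular or $\hat\sigma=0$, our algorithms return a public least squares solution.

## 3 Main Method and Theoretical Guarantees

### 3.1 Transformed-domain private regression procedures

Let $\Pi_r$ be the projection onto the centered ball of radius $r$. For a block of $n$ private records, define
$$
F_r(\theta)=\frac1n\sum_{i=1}^n\Pi_r\big(\tilde x_i(\tilde y_i-\tilde x_i^\top\theta)\big).
$$

**Algorithm 1 (Clipped residual iteration).** The inputs are $n$ private records, the public data, $\rho$ and $r$.

1. Set $\theta_0=0$, $T=\lceil\log_2(2+\sqrt\rho\,n)\rceil$ and $\rho_t=2^{t-T-1}\rho$.
2. For $t=1,\dots,T$, set
$$\theta_t=\Pi_1\big(\theta_{t-1}+F_r(\theta_{t-1})+g_t\big),\qquad g_t\sim\mathcal N\Big(0,\frac{2r^2}{\rho_tn^2}I\Big).$$
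3. Output $\beta(\theta_T)$.

**Algorithm 2 (Calibrated one-step estimator).** The inputs are all the data, $\rho$, $\eta$ and $\gamma\in(0,1/4]$.

1. If $n_A\le\gamma n_B$ or $n_A=1$, output $\hat\beta_B$ and stop.
2. **Calibrate.** Replace the law of $Q$ by the empirical law of $\|\tilde x_j\|/\sqrt d$ over the public records. Let $\hat p,\hat v,\hat a,\hat J$ be the resulting versions of $p,v,a_*,J$.
3. **Pilot.** Run Algorithm 1 on the first $n_1=\lceil\gamma n_A\rceil$ private records, with budget $\rho$ and $r=C_0\sqrt d$. Put $\theta^-=\Pi_{\sqrt\delta}(\theta_T)$.
4. **One step.** On the other $n_2=n_A-n_1$ records, compute
$$\theta^+=\theta^-+\hat J^{-1}\big(F_{\hat a\sqrt d}(\theta^-)+g\big),\qquad g\sim\mathcal N\Big(0,\frac{2\hat a^2d}{\rho n_2^2}I\Big).$$
5. **Combine.** With $w=\hat Jn_A/(n_B+\hat Jn_A)$, output $\beta(\Pi_1(w\theta^+))$.

The components have precedents. Noisy gradient descent for regression and M-estimation is analyzed in [6, 7, 8, 17], public preconditioning appears in [3, 4], and weighted public-private averages appear in [18, 19]. The clipped score is the Hampel–Krasker influence function [20]. The equation $a=\tau m(a)$ is the optimal clipping equation of robust statistics [21], and (3) is Huber's equation [22] for contamination level $1/(1+\tau)$. Related variance–sensitivity tradeoffs are studied in [23]. What we prove is that this calibration is optimal among all zCDP estimators.

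### 3.2 Spectral regularization and transformed-domain clipping

Throughout this subsection $n_B\ge C_0(d+\ell)$, which makes $\delta$ small.

**Lemma 4 (Accuracy of the public quantities).** There is an event $\mathcal E_B$, determined by the public data and of probability at least $1-\eta/2$, on which
$$\|\tilde\Sigma-I\|+|\nu-1|+\|\theta^\star\|\le C\delta .$$
For Gaussian noise, on the same event each of $\hat J$, $p(\hat a)$ and $v(\hat a)+\hat a^2/\tau$ equals $(1+O(\delta))J$.

The next lemma allows records to be clipped along the whole path of the iteration.

**Lemma 5 (Contraction).** Fix public data in $\mathcal E_B$. Let $n\ge C_0(d+\ell)$ and $r\ge C_0\sqrt d$. With probability at least $1-\eta/4$ over the block, Algorithm 1 satisfies
$$
\|\theta_T-\theta\|\le\tfrac43\|F_r(\theta)\|+G\qquad\text{for all }\|\theta\|\le1,
$$
where $G=4^{-T}+\sum_t4^{t-T}\|g_t\|$. Moreover, $\mathbb EG^2\le Cr^2d/(\rho n^2)$, and $G\le Cr\sqrt{d+\ell}/(\sqrt\rho\,n)$ with probability at least $1-\eta/8$.

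The optimal clipping level tends to zero with $\tau$. We therefore need relative error bounds that are uniform in $a$.

**Lemma 6 (Moments of the clipped score).** Assume Gaussian noise and $\omega\le1$. Fix public data in $\mathcal E_B$, a level $a>0$, and $\theta=\theta^\star-u$ with $\|u\|\le2\sqrt\delta$. For a fresh record, $\psi=\Pi_{a\sqrt d}(\tilde x(\tilde y-\tilde x^\top\theta))$ satisfies
$$
\|\mathbb E\psi-p(a)u\|\le C(\delta+\omega)\,p(a)\|u\|,\qquad \mathbb E\|\psi\|^2\le(1+C\delta)\,d\,v(a).
$$

### 3.3 Sensitivity calibration and privacy guarantee

**Proposition 1.** Both algorithms are $\rho$-zCDP, with no assumption on the data.

*Proof.* For fixed $\theta$, the statistic $F_r(\theta)$ has sensitivity at most $2r/n$. Step $t$ of Algorithm 1 is therefore $\rho_t$-zCDP, and $\sum_t\rho_t<\rho$.

In Algorithm 2, the quantities $\hat a,\hat J,w$ are public. If the replaced record is in the first block, the output is a post-processing of the pilot. Otherwise the pilot has the same law under both datasets, and given the pilot, Step 4 is a $\rho$-zCDP Gaussian mechanism. ∎

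### 3.4 Main utility guarantees

Let $\hat\beta_A$ be the non-private OLS estimator of the private sample.

**Theorem 1 (Sub-Gaussian data).** Suppose $\min(n_A,n_B)\ge C_0(d+\ell)$, and let $\bar\beta$ be the output of Algorithm 1 on all private records.

(i) **Privacy.** $\bar\beta$ is $\rho$-zCDP.

(ii) **Distance to OLS.** If $r=C_0\sqrt{\Gamma(d+\Gamma)}$, then with probability at least $1-\eta$,
$$
\|\bar\beta-\hat\beta_A\|_\Sigma\le C\sigma\,\frac{\sqrt{\Gamma(d+\Gamma)(d+\ell)}}{\sqrt\rho\,n_A}.
$$

(iii) **Distance to the coefficient.** If $\xi$ is symmetric given $x$ and $r=C_0\sqrt d$, then with probability at least $1-\eta$,
$$
\|\bar\beta-\beta^\star\|_\Sigma\le C\sigma\left(\sqrt{\frac{d+\ell}{n_A}}+\frac{\sqrt{d(d+\ell)}}{\sqrt\rho\,n_A}\right).
$$

**Theorem 2 (Exact constant).** Assume Gaussian noise and $\delta+\omega\le c_0\gamma$. For all $n_A$ and $\rho$, the output of Algorithm 2 satisfies
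$$
\mathcal R_\eta\le\Big(1+C\gamma+C\,\frac{\delta+\omega}{\gamma}\Big)\frac dN .
$$

### 3.5 Matching lower bounds

We correlate the estimator with the score, as in the score attack [12] and the van Trees method [24, 25]. We also bound a change of mean through a $\chi^2$-divergence, as in [26].

The step that gives the exact constant is to split both the score and the error. The clipped part of the score is charged to the error of the estimator's conditional mean given the data. The excess part is charged to the estimator's own randomness. These two errors add, so no part of the risk is counted twice.

For the next lemma take $\Sigma=I$, $\sigma=1$ and Gaussian noise. The coefficient $\theta$ is fixed, or is drawn independently of all $(z_i,\xi_i)$. Write $D$ for all the data. For a private record, the excess score is $t_i=z_i\xi_i-\Pi_{a_*\sqrt d}(z_i\xi_i)$.

**Lemma 7 (Information inequality).** Let $\hat\theta$ be a square-integrable $\rho$-zCDP estimator with $\rho\le1$. Let $f$ and $U$ be square-integrable $\mathbb R^d$-valued functions of $(\theta,D)$. Then
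$$
\Big(|\mathbb E\langle\hat\theta-f,U\rangle|+\Big|\sum_{i=1}^{n_A}\mathbb E\langle\hat\theta,t_i\rangle\Big|\Big)^2
\le\mathbb E\|\hat\theta-f\|^2\,\Big(\mathbb E\|U\|^2+(1+C\sqrt\rho)\,n_Ad\,a_*\big(m(a_*)+\omega\big)\Big).
$$

**Theorem 3 (Minimax lower bound).** Assume Gaussian noise, and fix $\sigma$ and the law of $x$. For all $\rho>0$, $n_B\ge0$ and $\eta\in[0,1)$, every $\rho$-zCDP estimator satisfies
$$
\sup_{\beta^\star}\mathcal R_\eta\ge\Big(1-C\big(\sqrt{d/N}+\omega^{2/3}+\sqrt\eta\big)\Big)\frac dN .
$$

**Theorem 4 (Lower bound for approximating OLS).** In the Gaussian model, let $\rho\le1$ and $\tau\ge C_0$. For every $n_B\ge0$, every $\beta^\star$ and every $\rho$-zCDP estimator $\hat\beta$,
$$
\mathbb E\|\hat\beta-\hat\beta_A\|_\Sigma^2\ge c\,\sigma^2\,\frac{d\,(d+\log\tau)\log\tau}{\rho\,n_A^2}.
$$

**Corollary 1 (Optimal risks).** Infima below are over $\rho$-zCDP estimators, and suprema are over $(\beta^\star,\Sigma,\sigma)$ with the law of $z$ fixed.

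(a) Take any sequence of problems with Gaussian noise, bounded $K$, $\omega\to0$ and $n_B/d\to\infty$. If $\eta\to0$ and $\log(1/\eta)=o(n_B)$, then $\inf\sup\mathcal R_\eta=(1+o(1))\,d/N$.

(b) In the Gaussian model, if $n_B/(d+\log n_A)\to\infty$, then uniformly in $\rho$,
$$
\inf\sup\ \frac{\mathbb E\|\hat\beta-\beta^\star\|_\Sigma^2}{\sigma^2}=(1+o(1))\,\frac{d}{n_B+Jn_A}.
$$

(c) In the Gaussian model, let $\rho\le1$, $n_B\ge C(d+\log n_A)$ and $\tau\ge\max(C,n_A^\epsilon)$ for some $\epsilon>0$. Up to constants depending on $\epsilon$,
$$
\inf\sup\ \frac{\mathbb E\|\hat\beta-\hat\beta_A\|_\Sigma^2}{\sigma^2}\asymp\frac{d\,(d+\log n_A)\log n_A}{\rho\,n_A^2}.
$$

**Remark 1 (The value of a private record).** One private record is worth $J$ public ones. For $\tau=1,9,99$, equation (3) gives $J_\infty\approx0.34,\ 0.75,\ 0.95$. As $\tau\to0$ we have $J_\infty\sim2\tau/\pi$. In high dimension and under strong privacy, the minimax risk is therefore asymptotic to
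$$\frac{\sigma^2d}{n_B+\rho n_A^2/(\pi d)} .$$

### 3.6 Comparison with earlier guarantees

Theorem 1(ii) becomes a Euclidean bound after multiplication by $\|\Sigma^{-1}\|^{1/2}$. For fixed $\eta$, the ratio of (1) to that bound is at least of order
$$
\sqrt{d\,\min(d,\Gamma)\,\kappa(\Sigma)}\ \cdot\ \|\beta^\star\|_\Sigma/\sigma .
$$
A weak signal does not reverse the comparison. The proof of (1) absorbs into its constant the cross-moment noise, which it bounds by a term of order at least $\sigma\|\Sigma^{-1}\|^{1/2}d\,\Gamma/(\sqrt\rho\,n_A)$. That term alone is as large as our whole bound. Also, for fixed $\rho\le1$, the stability condition of [4] forces $\tau\gtrsim n_A^{1/3}$. The lower bound in Corollary 1(c) thus applies throughout the range of that theorem once $n_A$ is large.

The methods of [8, 9, 10] need no public data, so their setting is harder in that respect. With a public sample of size $O(d+\ell)$, Theorem 1(iii) gives the rate of [8] for arbitrary conditioning and signal strength, without the logarithmic factors of [9, 10]. Theorems 2 and 3 replace that rate by an asymptotic equality. Theorem 3 also holds for $n_B=0$, and it gives the sharp zCDP counterpart of the lower bounds in [8, 11, 13].

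## 4 Conclusion and Future Work

A public second moment is enough to approximate OLS at the optimal private rate and to estimate the coefficient with the optimal constant. The exact constant is proved for Gaussian noise, $\omega\to0$ and $n_B/d\to\infty$. When $n_B$ is a fixed large multiple of $d$, the upper and lower bounds differ by a factor that tends to one as the multiple grows. The exact constant in that regime remains open, as do the cases of large $\omega$ and of distribution shift between the samples. The results are theoretical, and we report no experiments.

## Appendix A. Technical tools

We use the following standard facts [27, 28]. Put $\epsilon_{k,q,t}=\sqrt{(q+t)/k}+(q+t)/k$.

**(T1)** Let $w_1,\dots,w_k\in\mathbb R^q$ be i.i.d., with unit-direction marginals of sub-Gaussian norm at most $C$. With probability at least $1-2e^{-t}$,
$$\Big\|k^{-1}\sum_iw_iw_i^\top-\mathbb Ew_1w_1^\top\Big\|\le C\epsilon_{k,q,t}.$$
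In particular, $\|\sum_iw_iw_i^\top\|\le C(k+q+t)$.

**(T2)** If instead the $w_i$ are centered, with marginals of sub-exponential norm at most $C$, then $\|k^{-1}\sum_iw_i\|\le C\epsilon_{k,q,t}$ with probability at least $1-2e^{-t}$. This is Bernstein's inequality applied on a $1/2$-net of the sphere.

**(T3)** An $L$-Lipschitz function of a standard Gaussian vector exceeds its mean by more than $L\sqrt{2t}$ with probability at most $e^{-t}$.

**(T4)** If $z$ has independent coordinates, then $Q-1$ has sub-Gaussian norm at most $C/\sqrt d$.

## Appendix B. Proofs for Lemmas

### B.1 Proof of Lemma 2

We have $p(a)=v(a)+a\,m(a)$. Hence $J=v(a_*)+a_*^2/\tau=v(a_*)+\tau m(a_*)^2$. Write $R=\min(R,a_*)+(R-a_*)_+$ and apply Cauchy–Schwarz twice:
$$
p(a)\le\sqrt{v(a)v(a_*)}+a\,m(a_*)\le\sqrt{v(a)+a^2/\tau}\,\sqrt J .
$$
Equality holds at $a=a_*$. Since $\mathbb ER\le1$, we also have $J\le\min(1,a_*)$ and $a_*\le\tau$. This proves (2).

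Next, $R^2=R\min(R,1)\max(R,1)$, so Cauchy–Schwarz gives $1\le p(1)\,\mathbb E[R^2\max(R,1)]\le Cp(1)$. It also gives $v(1)\ge p(1)^2$. The bounds on $p(a)$ and $v(a)$ follow from $\min(R,a)\ge\min(1,a)\min(R,1)$. Taking $a=1$ in (2) gives the lower bound on $J$. ∎

### B.2 Proof of Lemma 3

Spherical symmetry gives $\mathbb E[zz^\top\mid Q]=Q^2I$, so $\omega=0$.

For independent coordinates, fix a unit vector $e$ and an admissible $f$. Compare $f(Q)(Q^{-2}(z^\top e)^2-1)\mathbf 1\{Q>0\}$ with $f(1)((z^\top e)^2-1)$, which has mean zero. On $\{Q\ge1/2\}$ they differ by at most $C(1+Q)|Q-1|(1+(z^\top e)^2)$. This has expectation at most $C/\sqrt d$, by (T4) and Cauchy–Schwarz. The event $\{Q<1/2\}$ has probability at most $2e^{-cd}$, and on it both quantities are bounded by $Cd$. Hence $\omega\le C/\sqrt d$.

Replacing $|\xi|$ by $Q|\xi|$ multiplies the integrands of $p$ and $v$ by a factor between $\min(1,Q^2)$ and $\max(1,Q^2)$. By independence, $p$ and $v$ change by a relative amount at most $\mathbb E|Q^2-1|\le C/\sqrt d$. By (2), $J$ is thus asymptotic to its value for $R=|\xi|$, uniformly in $\tau$. For that law, $p(a)=2\Phi(a)-1$ and $m(a)=2\phi(a)-2a\Phi(-a)$. ∎

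### B.3 Proof of Lemma 4

The vector $(z,\xi)$ has identity second moment. By (T1), with probability at least $1-\eta/4$ the public averages satisfy
$$
S:=\frac1{n_B}\sum_jz_jz_j^\top=I+O(\delta),\qquad s:=\frac1{n_B}\sum_jz_j\xi_j=O(\delta),\qquad \frac1{n_B}\sum_j\xi_j^2=1+O(\delta).
$$
The matrix $\tilde\Sigma$ has the eigenvalues of $S^{-1}$. Moreover, $\nu^{-2}=n_B^{-1}\sum_j\xi_j^2-s^\top S^{-1}s$ and $\|\theta^\star\|^2=\nu^2s^\top S^{-1}s$. This proves the first claim.

For the second, consider the functions of $Q$
$$
\frac{\mathbb E[R\min(R,a)\mid Q]}{\min(1,a)}\qquad\text{and}\qquad\frac{\mathbb E[\min(R,a)^2\mid Q]}{\min(1,a)^2}.
$$
They lie in $[0,1+Q^2]$ and have means at least $c$. They are continuous in $a$, nonincreasing on $(0,1]$ and nondecreasing on $[1,\infty)$. Add their limits at $a=0$ and $a=\infty$. We can then select $O(n_B)$ of them so that every other one lies between two selected functions whose means differ by at most $1/n_B$.

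Since $Q^2$ has sub-exponential norm at most $C$, (T2) and a union bound apply. With probability at least $1-\eta/4$, all public averages of these functions are within $C\delta$ of their means. Replacing $\|z_j\|$ by $\|\tilde x_j\|=(1+O(\delta))\|z_j\|$ costs a further factor $1+O(\delta)$.

Thus $\hat p/p$ and $\hat v/v$ are $1+O(\delta)$, uniformly in $a$. Formula (2) applies to the empirical law, because the public average of $\|\tilde x_j\|^2$ is $d$. It gives $\hat J=(1+O(\delta))J$ and $\hat J=\hat p(\hat a)=\hat v(\hat a)+\hat a^2/\tau$. The claim follows. ∎

### B.4 Proof of Lemma 5

Given the public data, $(\tilde x,\tilde y)$ has sub-Gaussian marginals of norm at most $C$ and second moment $I+O(\delta)$. By (T1), with probability at least $1-\eta/8$ its empirical second moment $M$ satisfies
$$\|M-I\|\le1/8.\tag{5}$$
Let $k=\lceil\epsilon_0n\rceil$ for a small constant $\epsilon_0$. Apply (T1) to each set of $k$ records, with $t=k\log(en/k)+\log(16/\eta)$. With probability at least $1-\eta/8$,
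$$
\max_{|\mathcal S|\le k}\Big\|\sum_{i\in \mathcal S}\tilde x_i\tilde x_i^\top\Big\|\le C\big(k\log(en/k)+d+\ell\big)\le n/8.\tag{6}
$$
The last step holds when $\epsilon_0$ is small and then $C_0$ is large.

Assume (5) and (6). For $\|\theta\|\le1$, the fraction of records clipped in $F_r(\theta)$ is at most
$$
\frac1{rn}\sum_i\|\tilde x_i\|\,|\tilde y_i-\tilde x_i^\top\theta|\le\frac1r\sqrt{\frac{9d}8}\sqrt{\frac94}\le\epsilon_0 .
$$
Along any segment in the unit ball, $F_r$ is continuous and piecewise affine. Outside finitely many points, its derivative in the direction $e$ of the segment is $-He$. Here $H$ is $n^{-1}$ times the sum of $\tilde x_i\tilde x_i^\top$ over the unclipped records. By (5) and (6), $\frac34I\preceq H\preceq\frac98I$.

So $\theta\mapsto\theta+F_r(\theta)$ is $\frac14$-Lipschitz on the unit ball. Since $\Pi_1$ is nonexpansive, every $\theta$ in that ball satisfies
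$$
\|\theta_t-\theta\|\le\tfrac14\|\theta_{t-1}-\theta\|+\|F_r(\theta)\|+\|g_t\| .
$$
Iterating proves the first claim.

The coordinates of $g_{T-j}$ have standard deviation $2^{1+j/2}r/(\sqrt\rho\,n)$, and $\sum_{j\ge0}4^{-j}2^{1+j/2}\le4$. Also $4^{-T}\le1/(\sqrt\rho\,n)$. Minkowski's inequality bounds $\mathbb EG^2$. The tail bound follows from (T3) with $L=4r/(\sqrt\rho\,n)$. ∎

### B.5 Proof of Lemma 6

Records with $x=0$ contribute nothing. For the others put $b=a\sqrt d/\|\tilde x\|$. Then $\psi=\tilde x\,[\nu\xi+\tilde x^\top u]_b$, where $[\cdot]_b$ is truncation to $[-b,b]$. Let $q(s)=\mathbb P(|\xi|\le s)$. This function is increasing and concave, with $q(0)=0$ and $q(s)\le\min(1,s)$. Since $b/\nu=(1+O(\delta))a/Q$, it follows that
$$q(b/\nu)=(1+O(\delta))\,q(a/Q).\tag{7}$$

*The mean.* The function $h(t)=\mathbb E_\xi[\nu\xi+t]_b$ has $h(0)=0$ and
$$
h'(t)=\mathbb P(|\nu\xi+t|\le b)=e^{-t^2/(2\nu^2)}\,\mathbb E\big[\cosh(t\xi/\nu);\,|\xi|\le b/\nu\big].
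$$
Hence $e^{-t^2/(2\nu^2)}q(b/\nu)\le h'(t)\le q(b/\nu)$, where the upper bound holds by symmetry and unimodality. Integrating and using (7),
$$
|h(t)-q(a/Q)\,t|\le C\,q(a/Q)\,(\delta|t|+|t|^3).\tag{8}
$$

Taking $f\equiv1$ in the definition of $\omega$ gives $\mathbb E[Q^{-2}zz^\top;Q>0]\preceq2I$. Therefore $\mathbb E[q(a/Q)^2zz^\top]\preceq2\min(1,a)^2I$. Write $\tilde x=Wz$, where $WW^\top=\tilde\Sigma$. Put $t=\tilde x^\top u$ in (8) and apply Cauchy–Schwarz in each unit direction. This gives
$$
\big\|\mathbb E\psi-W\,\mathbb E[q(a/Q)zz^\top]\,W^\top u\big\|\le C\min(1,a)(\delta\|u\|+\|u\|^3)\le C\delta\,p(a)\|u\| .
$$

Gaussian integration by parts shows that $f(Q):=Q^2q(a/Q)$ equals $\mathbb E[R\min(R,a)\mid Q]$. Thus $\mathbb Ef(Q)=p(a)$, $f(0)=0$, and
$$0\le f'(Q)\le2Q\,q(a/Q)\le2\min(1,a)(1+Q).$$
By the definition of $\omega$ and Lemma 2, $\|\mathbb E[q(a/Q)zz^\top]-p(a)I\|\le C\omega\,p(a)$. Since $WW^\top=I+O(\delta)$, the first claim follows.

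*The second moment.* Let $k(t)=\mathbb E_\xi[\nu\xi+t]_b^2$. The function $s\mapsto[s]_b^2-s^2$ is even and concave, so $k(t)\le k(0)+t^2$. Also, $k$ is the convolution of a Gaussian density with an even function bounded by $b^2$. Hence $k'(0)=0$ and $|k''|\le Cb^2$. Together these give $k(t)\le k(0)+C\min(1,b^2)t^2$. Therefore
$$
\begin{aligned}
\mathbb E\|\psi\|^2&\le\mathbb E\min(\nu\|\tilde x\||\xi|,a\sqrt d)^2+C\,\mathbb E\big[\min(\|\tilde x\|^2,a^2d)(\tilde x^\top u)^2\big]\\
&\le(1+C\delta)\,d\,v(a)+Cd\min(1,a)^2\|u\|^2 .
\end{aligned}
$$
Lemma 2 and $\|u\|^2\le4\delta$ finish the proof. ∎

### B.6 Proof of Lemma 7

*Step 1: three neighboring datasets.* Let $P_0,P_1,P_2$ be the output laws on three pairwise neighboring datasets. They are mutually absolutely continuous, with densities $p_0,p_1,p_2$. We claim that
$$
\int\frac{(p_1-p_2)^2}{p_0}\le\chi^2:=2\rho\,(1+C\sqrt\rho).\tag{9}
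$$
Let $\Lambda=\log(p_j/p_2)$ for $j\in\{0,1\}$. The zCDP inequalities in both directions give $\mathbb E_{P_2}e^{\lambda\Lambda}\le e^{\rho|\lambda|(|\lambda|+1)}$ for $|\lambda|\ge1$. In particular, $\mathbb E_{P_2}e^{3|\Lambda|/\sqrt\rho}\le2e^{12}$. By convexity, $|e^{\pm\Lambda}-1|\le\sqrt\rho\,e^{|\Lambda|/\sqrt\rho}$. Hence $\|e^{\pm\Lambda}-1\|_{L^3(P_2)}\le C\sqrt\rho$.

The left side of (9) equals
$$
\mathbb E_{P_2}\Big(\frac{p_1}{p_2}-1\Big)^2+\mathbb E_{P_2}\Big[\Big(\frac{p_1}{p_2}-1\Big)^2\Big(\frac{p_2}{p_0}-1\Big)\Big].
$$
The first term is at most $e^{2\rho}-1$, and the second is at most $C\rho^{3/2}$ by Hölder's inequality. This proves (9).

*Step 2: the excess score.* Write $a=a_*$ and $m=m(a_*)$. Let $\mu(D)$ and $V(D)$ be the mean and covariance of $\hat\theta$ given $D$, and let $V=\mathbb EV(D)$.

Fix a private index $i$. Form $D'$ by changing $\xi_i$ to $-\xi_i$. Form $D^0$ by replacing $(z_i,\xi_i)$ with an independent copy. The three datasets are pairwise neighbors with the same law, and $D^0$ is independent of $(z_i,\xi_i)$. For any vector $e$, center $e^\top\hat\theta$ at $e^\top\mu(D^0)$ and apply Cauchy–Schwarz with (9). This gives
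$$|e^\top(\mu(D)-\mu(D'))|\le\chi\sqrt{e^\top V(D^0)e}.$$

We have $t_i=\operatorname{sign}(\xi_i)(R_i-a)_+z_i/Q_i$, read as zero when $Q_i=0$. This is odd in $\xi_i$, so
$$
\begin{aligned}
|\mathbb E\langle\hat\theta,t_i\rangle|&=\tfrac12\,|\mathbb E\langle\mu(D)-\mu(D'),t_i\rangle|
\le\frac\chi2\,\mathbb E\Big[(R_i-a)_+\sqrt{Q_i^{-2}z_i^\top V(D^0)z_i}\Big]\\
&\le\frac\chi2\sqrt{m\,\operatorname{Tr}\big(V\,\mathbb E[(R-a)_+Q^{-2}zz^\top]\big)}
\le\frac\chi2\sqrt{m(m+\omega)\operatorname{Tr}V}.
\end{aligned}
$$
The second line uses Cauchy–Schwarz and the independence of $D^0$. Its last step holds because $Q\mapsto\mathbb E[(R-a)_+\mid Q]$ is 1-Lipschitz and vanishes at zero. Since $\rho n_A^2/2=n_Ad\tau$ and $\tau m=a$,
$$
\Big|\sum_i\mathbb E\langle\hat\theta,t_i\rangle\Big|^2\le(1+C\sqrt\rho)\,n_Ad\,a(m+\omega)\operatorname{Tr}V.\tag{10}
$$

*Step 3: adding the two errors.* Given $D$, the estimator is independent of $\theta$. Hence
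$$|\mathbb E\langle\hat\theta-f,U\rangle|^2\le\mathbb E\|\mu(D)-f\|^2\,\mathbb E\|U\|^2,\qquad \mathbb E\|\hat\theta-f\|^2=\mathbb E\|\mu(D)-f\|^2+\operatorname{Tr}V .$$
Combine these with (10) by Cauchy–Schwarz in $\mathbb R^2$. ∎

## Appendix C. The Main Proofs

### C.1 Proof of Theorem 1

**(i)** This is Proposition 1. For the other parts, fix public data in $\mathcal E_B$ and write $n=n_A$.

**(ii)** Let $\hat\theta_A$ be OLS for the transformed private data, so that $\beta(\hat\theta_A)=\hat\beta_A$. Let $\hat\theta_{(i)}$ be OLS without record $i$, set to zero if it is not unique. Under (5) and (6), we have $\|\hat\theta_A\|\le1/7$ and
$$
\tfrac34n\|\hat\theta_{(i)}\|^2\le\sum_{j\ne i}(\tilde x_j^\top\hat\theta_{(i)})^2\le\sum_j\tilde y_j^2\le\tfrac98n .
$$
Thus $\|\hat\theta_{(i)}\|\le2$. The leave-one-out identity gives
$$\tilde y_i-\tilde x_i^\top\hat\theta_A=(1-H_{ii})(\tilde y_i-\tilde x_i^\top\hat\theta_{(i)}),$$
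where $H_{ii}\in[0,1]$ is the leverage of record $i$.

Record $i$ is independent of $\hat\theta_{(i)}$. So $(\tilde y_i-\tilde x_i^\top\hat\theta_{(i)})\mathbf 1\{\|\hat\theta_{(i)}\|\le2\}$ has sub-Gaussian norm at most $C$. Use this, (T1) with $k=1$, and a union bound. Outside a further event of probability $\eta/8$, all OLS residuals are at most $C\sqrt\Gamma$ in absolute value and all $\|\tilde x_i\|\le C\sqrt{d+\Gamma}$. These constants do not depend on $C_0$.

No record is then clipped at $\hat\theta_A$, so $F_r(\hat\theta_A)=0$ by the normal equations. Lemma 5 and (4) give
$$\|\bar\beta-\hat\beta_A\|_\Sigma\le C\sigma G\tag{11}$$
with total probability at least $1-7\eta/8$. The tail bound for $G$ proves (ii).

**(iii)** The terms $\Pi_r(\nu\tilde x_i\xi_i)$ of $F_r(\theta^\star)$ are centered, by symmetry. Their marginals are dominated by products of two sub-Gaussian variables. By (T2), $\|F_r(\theta^\star)\|\le C\sqrt{(d+\ell)/n}$ with probability at least $1-\eta/8$. Apply Lemma 5 at $\theta^\star$, and then (4). ∎

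### C.2 Proof of Theorem 2

Given the public covariates, $\sigma^{-2}\|\hat\beta_B-\beta^\star\|_\Sigma^2$ has mean $\operatorname{Tr}(\tilde\Sigma)/n_B$. The event $\{\|\tilde\Sigma-I\|\le C\delta\}$ depends only on these covariates and contains $\mathcal E_B$. With (4), this gives
$$
\mathbb E[\|\theta^\star\|^2;\mathcal E_B]\le(1+C\delta)\,d/n_B.\tag{12}
$$
The hypothesis implies $\gamma^2n_B\ge c_0^{-2}(d+\ell)\ge C_0(d+\ell)$. If the algorithm stops in Step 1, then $N\le(1+\gamma)n_B$, and (12) proves the theorem.

Otherwise $n_1\ge\gamma n_A\ge\gamma^2n_B\ge C_0(d+\ell)$ and $n_2\ge(1-2\gamma)n_A$. Let $\mathcal F$ be generated by the public data, the first block and the pilot noise. Let $\mathcal E\in\mathcal F$ be the intersection of $\mathcal E_B$ with the event of Lemma 5 for the first block. Then $\mathbb P(\mathcal E)\ge1-\eta$.

*The pilot.* Put $u=\theta^\star-\theta^-$. On $\mathcal E$ we have $\|\theta^\star\|\le\sqrt\delta$. Hence $\|u\|\le2\sqrt\delta$ and $\|u\|\le\|\theta_T-\theta^\star\|$. Given the public data, the terms of $F_r(\theta^\star)$ are independent, centered and bounded by $C_0\sqrt d$. Lemma 5 and $J\le\min(1,\tau)$ yield
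$$
\mathbb E[\|u\|^2;\mathcal E]\le C\Big(\frac d{n_1}+\frac{d^2}{\rho n_1^2}\Big)\le\frac{Cd}{\gamma^2Jn_A}.\tag{13}
$$

*The one-step update.* Write $\theta^+-\theta^\star=b+\zeta$, where $b$ is the conditional mean given $\mathcal F$. With $\psi$ as in Lemma 6 at level $\hat a$, we have $b=\hat J^{-1}\mathbb E[\psi\mid\mathcal F]-u$. On $\mathcal E$, Lemmas 4 and 6 give $\|b\|\le C(\delta+\omega)\|u\|$ and
$$
\mathbb E[\|\zeta\|^2\mid\mathcal F]\le\frac1{\hat J^2}\Big(\frac{(1+C\delta)\,d\,v(\hat a)}{n_2}+\frac{2\hat a^2d^2}{\rho n_2^2}\Big)
\le(1+C\gamma)\,\frac{d\,(v(\hat a)+\hat a^2/\tau)}{\hat J^2n_A}\le(1+C\gamma)\frac d{Jn_A}.
$$

*The combination.* We have $w\theta^+-\theta^\star=-(1-w)\theta^\star+wb+w\zeta$. On $\mathcal E$, the weights $1-w$ and $w$ equal $n_B/N$ and $Jn_A/N$ up to factors $1+O(\delta)$. By (12), (13) and the last display, the second moments of the three terms on $\mathcal E$ are at most
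$$
(1+C\delta)\frac{n_Bd}{N^2},\qquad C\Big(\frac{\delta+\omega}\gamma\Big)^2\frac dN,\qquad(1+C\gamma)\frac{Jn_Ad}{N^2}.
$$
The third term is orthogonal to the other two. The remaining cross term is at most $C\frac{\delta+\omega}{\gamma}\frac dN$, by Cauchy–Schwarz. Projection onto the unit ball does not increase the error, and (4) costs a factor $1+C\delta$. ∎

### C.3 Proof of Theorem 3

By rescaling, take $\Sigma=I$ and $\sigma=1$. We may assume $N\ge d$ and $\omega\le1$, since otherwise the claim is trivial. We may also assume $\eta>0$, since $\mathcal R_0\ge\mathcal R_\eta$ for every $\eta$. Write $n=n_A$, $a=a_*$ and $m=m(a_*)$.

*Step 1: the Bayes risk.* Draw the coefficient $\theta$ from the density
$$\lambda(\theta)=\prod_{j=1}^dh^{-1}\cos^2\frac{\pi\theta_j}{2h}\quad\text{on }[-h,h]^d,\qquad h^2=\frac1{N\sqrt\eta}.$$
Then $\nabla\log\lambda(\theta)$ is centered, with $\mathbb E\|\nabla\log\lambda\|^2=\pi^2d/h^2$. Let $\hat\theta$ be the estimator projected onto this cube. Projection preserves privacy and does not increase the loss.

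Let $S_0=\sum z_i\xi_i$, summed over all public and private records. Because $\hat\theta$ is bounded, we may differentiate the Gaussian likelihood under the integral. This gives $\operatorname{div}_\theta\mathbb E_\theta\hat\theta=\mathbb E_\theta\langle\hat\theta,S_0\rangle$. Integration by parts yields the van Trees identity
$$
d=\mathbb E\langle\hat\theta-\theta,\ S_0+\nabla\log\lambda(\theta)\rangle.\tag{14}
$$
By Cauchy–Schwarz,
$$
\mathbb E\|\hat\theta-\theta\|^2\ge\frac d{n_B+nJ'+\pi^2/h^2}\tag{15}
$$
holds with $J'=1$.

If $\rho\le1$, put $U=S_0-\sum_{i\le n}t_i+\nabla\log\lambda(\theta)$. This is a sum of independent centered terms: the clipped private scores, the public scores and the prior score. Hence $\mathbb E\|U\|^2=d\,(nv(a)+n_B+\pi^2/h^2)$. Also $\mathbb E\langle\theta,t_i\rangle=0$. Apply Lemma 7 with $f=\theta$ to (14), and use $J=v(a)+am$. It follows that (15) also holds with
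$$J'=J+C\sqrt\rho\,am+Ca\omega.\tag{16}$$

*Step 2: the error terms.* We show that one of the two choices of $J'$ satisfies
$$n(J'-J)\le CN\big(\sqrt{d/N}+\omega^{2/3}\big).\tag{17}$$
We use $1-J=\mathbb E[R(R-a)_+]$ and $a^3m\le\min(a^3,\mathbb ER^4)\le CJ$.

- *Suppose $\rho\le1$ and $a^3\omega\le1$.* Use (16). We have $n\sqrt\rho\,am=\sqrt{2dn\,a^3m}\le C\sqrt{dN}$. Also $a\omega\le\min(1,a)\,\omega^{2/3}\le CJ\omega^{2/3}$.
- *Suppose $a^3\omega>1$.* Use $J'=1$. Here $a>1$, so $J\ge c$ and $1-J\le\mathbb ER^4/a^2\le CJ\omega^{2/3}$.
- *Suppose $\rho>1$.* Use $J'=1$. Hölder's inequality gives $1-J\le m^{2/3}(\mathbb ER^4)^{1/3}$, and $\tau^3m^4=a^3m\le C$. Hence $n(1-J)\le Cn\tau^{-1/2}\le C\sqrt{dn}$. This implies $n\le C(nJ+d)\le CN$, so $n(1-J)\le C\sqrt{dN}$.

*Step 3: trimming.* The projected loss is at most $4h^2d$. So for each $\theta$ in the cube, the original estimator has $\mathcal R_\eta\ge\mathbb E_\theta\|\hat\theta-\theta\|^2-4h^2d\eta$. Now use (15) and (17), together with $\pi^2/h^2=\pi^2\sqrt\eta\,N$ and $4h^2d\eta=4\sqrt\eta\,d/N$. ∎

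### C.4 Proof of Theorem 4

Take $\Sigma=I$ and $\sigma=1$, and write $n=n_A$ and $a=a_*$. We have $n/d\ge2\tau$, so $\hat\beta_A$ is square-integrable. We may assume that $\hat\beta$ is too.

*Step 1: the size of $a$.* Put $L=\log\tau$ and $t_0^2=L\max(d,L)/(16d)$. The independent events $\{\xi^2\ge L/4\}$ and $\{\|z\|^2\ge\max(d,L)/4\}$ each have probability at least $c\tau^{-1/4}$. For the second, use one coordinate if $L\ge d$, and the Paley–Zygmund inequality otherwise. Hence $\mathbb P(R\ge t_0)\ge c\tau^{-1/2}$.

If $a\le t_0/2$, then $a=\tau m(a)\ge c\sqrt\tau\,t_0/2$, which is impossible for large $\tau$. So $a>t_0/2\ge1$, and
$$1-J=\mathbb E(R-a)_+^2+a\,m(a)\ge a^2/\tau.\tag{18}$$

*Step 2: OLS correlates with the excess score.* Let $U=\sum_it_i$, and let $Z$ be the private design matrix. Then $\hat\beta_A-\beta^\star=(Z^\top Z)^{-1}\sum_iz_i\xi_i$. Cross terms vanish given $Z$, so
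$$\mathbb E\langle\hat\beta_A,U\rangle=n\,\mathbb E\big[H_{11}Q_1^{-2}R_1(R_1-a)_+\big].$$
With $e=z_1/\|z_1\|$, the leverage satisfies $H_{11}\ge dQ_1^2/(e^\top Z^\top Ze)$. Jensen's inequality then gives $\mathbb E[H_{11}\mid z_1]\ge dQ_1^2/(n+dQ_1^2)$. Therefore
$$
\mathbb E\langle\hat\beta_A,U\rangle\ge\frac d2\Big(1-J-\mathbb E[Q^2;\,Q^2>n/d]\Big)\ge\frac d2\big(1-J-C\tau^{-2}\big)\ge\frac d4(1-J),
$$
where we used $\mathbb EQ^6\le C$ and (18).

*Step 3: conclusion.* Apply Lemma 7 with $f=\hat\beta_A$ and this $U$. Here $\omega=0$ and $\mathbb E\|U\|^2=nd\,\mathbb E(R-a)_+^2$. By Step 2 and the identity in (18),
$$\frac{d^2(1-J)^2}{16}\le C\,nd\,(1-J)\,\mathbb E\|\hat\beta-\hat\beta_A\|^2 .$$
Hence $\mathbb E\|\hat\beta-\hat\beta_A\|^2\ge c\,d\,a^2/(n\tau)\ge c\,d^2t_0^2/(\rho n^2)$, which is the claim. ∎

### C.5 Proof of Corollary 1

Part (a) follows from Theorem 3 and from Theorem 2 with $\gamma=\sqrt{\delta+\omega}$.

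The lower bounds in (b) and (c) are Theorems 3 and 4. For the upper bounds we control the exceptional event. Both algorithms output $\beta(\theta)$ with $\|\theta\|\le1$. In the $\hat\Sigma_B$-norm, each of $\hat\beta_B-\beta^\star$ and $\beta(\theta)-\hat\beta_B$ has squared length at most $\sigma^2n_B^{-1}\sum_j\xi_j^2$. With $S$ as in B.3,
$$\|\beta(\theta)-\beta^\star\|_\Sigma^2\le4\sigma^2\operatorname{Tr}(S^{-1})\,\frac1{n_B}\sum_j\xi_j^2 .$$

In the Gaussian model, $S$ is independent of the $\xi_j$, and each diagonal entry of $S^{-1}$ has the law of $n_B/\chi^2_{n_B-d+1}$. The right side therefore has $L^2$-norm at most $C\sigma^2d$. The same argument applies to $\|\hat\beta_A-\beta^\star\|_\Sigma^2$ in (c). So an event of probability $\eta$ contributes at most $C\sigma^2d\sqrt\eta$ to either mean squared error.

For (b), use Theorem 2 with $\eta=(n_A+n_B)^{-4}$ and $\gamma=\sqrt\delta$. For (c), take $\eta=n_A^{-4}$. The hypotheses of Theorem 1 then hold, because $n_A\ge2d\tau$. Combine (11) with the bound on $\mathbb EG^2$. ∎
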